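# Second-Order Generalization Bounds for Regularized Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In pairwise learning, $n$ examples supply about $n^2$ training pairs, yet the standard capacity-free bounds for Lipschitz losses are no better than those for $n/2$ independent pairs. We prove a bound that benefits from all the pairs. For Hilbert norms, the squared radius of the features enters only at order $1/n^2$. The terms of order $1/n$ involve operator norms of second moments, which can be far smaller. The bound needs no smoothness, Bernstein condition or capacity assumption, and a matching lower bound holds for failure probabilities down to $\exp(-n^{1/3})$. We also treat general norms, and we show that uniform deviation inequalities admit no such improvement. For bilinear similarity learning on the sphere, the sufficient sample size drops from quadratic to linear in the dimension.

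## 1 Introduction

Metric learning, similarity learning and ranking all measure the quality of a model on two examples at a time. The usual estimator minimizes the average loss over all pairs in a sample, plus a regularizer. Lei *et al.* [2018] analyzed this estimator for an $L$-Lipschitz convex loss, a $\beta$-strongly convex objective and pair features of norm at most $X_*$. Their main theorem bounds the excess regularized generalization error (ERGE), with probability at least $1-2e^{-t}$, by

$$O\Big(\frac{L^2X_*^2\,t}{n\beta}\Big).\tag{1}$$

The proof reduces the sample to $\lfloor n/2\rfloor$ disjoint pairs. Thus (1) would be unchanged if all other pairs were discarded, and it cannot explain what they contribute. For a single U-statistic, Hoeffding's decomposition answers this question: the variance has a term of order $1/n$ determined by a conditional mean, and the full size of the kernel appears only at order $1/n^2$. The difficulty is to obtain this behavior for the minimizer of a nonsmooth U-statistic in arbitrary dimension.

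In this paper, we show that for Hilbert norms and $t\le n^{1/3}$, the bound (1) can be replaced, under the same assumptions, by

$$O\Big(\frac{L^2}{\beta}\Big(\frac{X_0^2\,t}{n}+\frac{X_1^2}{n}+\frac{X_*^2}{n^2}\Big)\Big).\tag{2}$$

Here $X_0^2\le X_1^2\le X_*^2$ are the largest operator norms of the second moment of the feature when zero, one or two inputs are held fixed. For bilinear features on the unit sphere of $\mathbb R^d$, they are at most $d^{-2}$, $d^{-1}$ and $1$, so (2) improves on (1) by a factor of order at least $\min(n,d)$. We prove that every term of (2) is necessary. We also give a bound for general norms, which always recovers (1) up to a constant.

## 2 Related Work

We group earlier results by the tools they use.

Uniform convergence of U-processes was applied to ranking by Clémençon *et al.* [2008] and to metric and similarity learning by Cao *et al.* [2016]. Hoeffding's decomposition gives fast rates under variance conditions, with capacity assumptions controlling the degenerate part [Clémençon *et al.*, 2008; Rejchel, 2012; Zhou *et al.*, 2023]. Lei *et al.* [2018] obtained (1) without either kind of assumption, extending a pointwise result of Sridharan *et al.* [2009].

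Stability bounds for pairwise problems were given by Agarwal and Niyogi [2009] and Jin *et al.* [2009], and sharpened by Lei *et al.* [2020]. For pointwise strongly convex Lipschitz losses, Klochkov and Zhivotovskiy [2021] obtained the rate $O(t\log n/n)$. Nguyen-Cung and Nguyen [2026a; 2026b] recently removed the factor $\log n$, both from the general stability bound and from this rate. Uniform stability is a worst case over samples, and its standard estimate in our setting is $O(L^2X_*^2/(n\beta))$. Even the logarithm-free theory therefore leads to the scale (1).

Rates of order $1/n^2$ are known for smooth losses with low noise or small optimal risk [Li and Liu, 2021; Nguyen-Cung and Nguyen, 2026b]. We assume neither. The shape of our bound is instead that of moment inequalities for a single U-statistic [Giné *et al.*, 2000; Minsker and Wei, 2019]. To our knowledge, (2) is the first bound of this form for regularized pairwise learning with general Lipschitz convex losses.

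## 3 Problem Setup and Main Results

### 3.1 Regularized Pairwise Learning

We adopt the model of Lei *et al.* [2018]. The sample $\mathbf z=(z_i)_{i=1}^n$, with $n\ge2$ and $z_i=(x_i,y_i)$, is i.i.d. from a distribution $\rho$ on $\mathcal X\times\mathcal Y$. Let $\mathcal W$ be a separable Hilbert space with Hilbert norm $\|\cdot\|_2$. Let $\|\cdot\|$ and $|||\cdot|||$ be norms equivalent to it, and let $\|\cdot\|_*$ be the dual of $\|\cdot\|$. The equivalence constants play no role. Given $\phi:\mathcal X^2\to\mathcal W$ and $\tau:\mathcal Y^2\to\mathbb R$, the loss of $\mathbf w\in\mathcal W$ is

$$f_{\mathbf w}(z,\tilde z)=\ell\big(\tau(y,\tilde y),\langle\mathbf w,\phi(x,\tilde x)\rangle\big).$$

Here $\ell\ge0$ is convex in its second argument, and each $f_{\mathbf w}$ is symmetric and integrable. Write $\mathcal E(\mathbf w)=\mathbb Ef_{\mathbf w}(z,\tilde z)$ and $\hat{\mathbb E}_{\mathbf z}f=\frac1{n(n-1)}\sum_{i\ne j}f(z_i,z_j)$. For $\lambda>0$, put

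$$F_\lambda(\mathbf w)=\mathcal E(\mathbf w)+\lambda|||\mathbf w|||^2,\qquad F_{\mathbf z,\lambda}(\mathbf w)=\hat{\mathbb E}_{\mathbf z}f_{\mathbf w}+\lambda|||\mathbf w|||^2.$$

Let $\mathbf w_\lambda$ and $\mathbf w_{\mathbf z,\lambda}$ minimize these functions over a closed convex cone $\Omega\subseteq\mathcal W$, such as the whole space or the positive semi-definite cone. The ERGE of the estimator is

$$\mathcal R=F_\lambda(\mathbf w_{\mathbf z,\lambda})-F_\lambda(\mathbf w_\lambda).$$

In the following examples, $\psi$ maps $\mathcal X$ into the unit ball of a Hilbert space. We abbreviate $\psi=\psi(x)$ and $\tilde\psi=\psi(\tilde x)$, and $\varphi$ is a nonnegative convex Lipschitz function such as the hinge loss.

**Example 1** (Similarity and metric learning). Let $\mathcal Y=\{\pm1\}$ and $\tau=y\tilde y$. Bilinear similarity learning uses $\phi=\frac12(\psi\otimes\tilde\psi+\tilde\psi\otimes\psi)$ and $\ell(a,b)=\varphi(ab)$. Metric learning uses $\phi=(\psi-\tilde\psi)\otimes(\psi-\tilde\psi)$ and $\ell(a,b)=\varphi(a(1-b))$.

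**Example 2** (Ranking). Let $\tau=\operatorname{sign}(y-\tilde y)$ and $\ell(a,b)=\varphi(ab)$. Ranking by scores uses $\phi=\psi-\tilde\psi$. Ranking with a tensor product kernel uses $\phi=\frac12(\psi\otimes\tilde\psi-\tilde\psi\otimes\psi)$.

### 3.2 Main Results

We measure the features on three scales:

$$\begin{aligned}
X_0^2&=\sup_{\|\mathbf v\|\le1}\mathbb E_{x,\tilde x}\langle\mathbf v,\phi(x,\tilde x)\rangle^2,\\
X_1^2&=\sup_x\sup_{\|\mathbf v\|\le1}\max\big\{\mathbb E_{\tilde x}\langle\mathbf v,\phi(x,\tilde x)\rangle^2,\ \mathbb E_{\tilde x}\langle\mathbf v,\phi(\tilde x,x)\rangle^2\big\},\\
X_*&=\sup_{x,\tilde x}\|\phi(x,\tilde x)\|_*<\infty.
\end{aligned}$$

Clearly $X_0\le X_1\le X_*$. With independent uniform signs $\sigma_i$, let

$$\gamma_n=\sup_{\|\mathbf u_1\|_*,\dots,\|\mathbf u_n\|_*\le1}\mathbb E\Big\|\frac1n\sum_{i=1}^n\sigma_i\mathbf u_i\Big\|_*.$$

Always $\gamma_n\le1$, and $\gamma_n\le n^{-1/2}$ for the Hilbert norm. More generally, $\gamma_n=O(n^{-1/2})$ when the dual norm has type 2. This covers mixed and Schatten norms with fixed exponents in $(1,2]$.

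A function $F$ is $\beta$-strongly convex on $\Omega$ if, for all $\mathbf w,\mathbf w'\in\Omega$ and $s\in(0,1)$,

$$F(s\mathbf w+(1-s)\mathbf w')\le sF(\mathbf w)+(1-s)F(\mathbf w')-\tfrac\beta2s(1-s)\|\mathbf w-\mathbf w'\|^2.$$

Throughout, $C$ denotes a universal constant that may change from line to line.

**Theorem 1** (Main theorem). *Suppose that $\ell(\tau(y,\tilde y),\cdot)$ is $L$-Lipschitz for all $y,\tilde y$, and that $F_\lambda$ is $\beta$-strongly convex on $\Omega$ with respect to $\|\cdot\|$. Let $1\le t\le n$. Each of the following holds with probability at least $1-6e^{-t}$.*

*(a) If $\|\cdot\|=\|\cdot\|_2$, then*

$$\mathcal R\le\frac{CL^2}\beta\Big[\frac{X_0^2\,t}n+\frac{X_1^2}n\Big(1+\frac{t^2}n\Big)+\frac{X_*^2}{n^2}\Big(1+\frac{t^3}n\Big)\Big].\tag{3}$$

*(b) For an arbitrary norm $\|\cdot\|$,*

$$\mathcal R\le\frac{CL^2t}{n\beta}\Big(X_1+X_*\gamma_n+\frac{X_*t}n\Big)^2.\tag{4}$$

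**Remark 1.** Replacing $X_0,X_1$ by $X_*$ and $\gamma_n$ by $1$ shows that both bounds imply (1). The restriction $t\le n$ loses nothing, because $\mathcal R\le4L^2X_*^2/\beta$ holds surely. For $t\le n^{1/3}$, the bound (3) is (2). For fixed $t$ and $\gamma_n=O(n^{-1/2})$, the bound (4) is of order $L^2\beta^{-1}(X_1^2/n+X_*^2/n^2)$.

The next theorem shows that (2) is the exact worst-case order for this estimator.

**Theorem 2** (Lower bound). *Let $L,\beta>0$, $3\le t\le n$ and $0<\xi_0\le\xi_1\le\xi_*$. There is a problem satisfying the assumptions of Theorem 1(a), with $X_0\le\xi_0$, $X_1\le\xi_1$ and $X_*\le\xi_*$, such that with probability at least $e^{-t}$,*

$$\mathcal R\ge\frac{L^2}{288\beta}\Big(\frac{\xi_0^2\,t}n+\frac{\xi_1^2}n+\frac{\xi_*^2}{n^2}\Big).$$

Lei *et al.* [2018] deduce (1) from an inequality that holds for all $\mathbf w$ at once. Up to confidence and peeling factors, it bounds the difference between population and empirical sub-optimality by $LX_*/\sqrt{n\beta}$ times the square root of the population sub-optimality. That inequality cannot be improved in the manner of Theorem 1.

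**Theorem 3** (No uniform counterpart). *For every $\varepsilon>0$ and all sufficiently large $n$, there is a problem satisfying the assumptions of Theorem 1(a), with $L=\beta=X_*=1$ and $X_1^2\le2/n$, that has the following property. For every sample $\mathbf z$, some $\mathbf w$ with $F_\lambda(\mathbf w)-F_\lambda(\mathbf w_\lambda)\le3/2$ satisfies*

$$[F_\lambda(\mathbf w)-F_\lambda(\mathbf w_\lambda)]-[F_{\mathbf z,\lambda}(\mathbf w)-F_{\mathbf z,\lambda}(\mathbf w_\lambda)]\ge n^{-1/2-\varepsilon}.$$

If the coefficient $X_*/\sqrt n$ could be replaced by $X_1/\sqrt n+X_*/n$, the left side would be $O(1/n)$ with high probability.

## 4 Applications

In this section, both norms are the Hilbert norm (the Hilbert–Schmidt norm for tensors), so $\beta=2\lambda$. Let $1\le t\le n^{1/3}$, and let $\kappa$ be any upper bound on $X_0^2t/n+X_1^2/n+X_*^2/n^2$. By Theorem 1, with probability at least $1-6e^{-t}$,

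$$\mathcal E(\mathbf w_{\mathbf z,\lambda})\le\inf_{\mathbf w\in\Omega}\big[\mathcal E(\mathbf w)+\lambda\|\mathbf w\|_2^2\big]+\frac{CL^2\kappa}\lambda.\tag{5}$$

Let $\mathcal E^*$ be the least risk of a measurable prediction rule. Under the usual approximation condition $F_\lambda(\mathbf w_\lambda)-\mathcal E^*\le c_\alpha\lambda^\alpha$, the choice $\lambda=\kappa^{1/(1+\alpha)}$ gives

$$\mathcal E(\mathbf w_{\mathbf z,\lambda})-\mathcal E^*\le(c_\alpha+CL^2)\,\kappa^{\alpha/(1+\alpha)}.\tag{6}$$

We now estimate $\kappa$ in terms of $\nu=\|\mathbb E\,\psi\otimes\psi\|_{\rm op}\le1$.

### 4.1 Regularized Similarity and Metric Learning

**Corollary 4.** *In Example 1, (5) and (6) hold with $\kappa=\nu^2t/n+\nu/n+1/n^2$ for similarity learning, and with $\kappa=C(1+\nu t)/n$ for metric learning.*

*Proof.* It suffices to consider symmetric $\mathbf v$ with $\|\mathbf v\|_2\le1$. For similarity learning, $X_*\le1$ and $\langle\mathbf v,\phi\rangle=\langle\mathbf v\psi,\tilde\psi\rangle$. Hence $\mathbb E_{\tilde x}\langle\mathbf v,\phi\rangle^2\le\nu\|\mathbf v\psi\|_2^2$. The right side is at most $\nu$, and its mean is at most $\nu^2$.

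For metric learning, put $u=\psi-\tilde\psi$. Then $X_1\le X_*\le4$, $\langle\mathbf v,\phi\rangle^2\le4\|\mathbf vu\|_2^2$ and $\|\mathbb E\,u\otimes u\|_{\rm op}\le2\nu$. Thus $X_0^2\le8\nu$. □

**Remark 2** (Comparison with the state of the art). Let $\psi(x)=x$ be uniform on the unit sphere of $\mathbb R^d$, so that $\nu=1/d$. Since $\mathbb E(x^\top\mathbf w\tilde x)^2=\|\mathbf w\|_2^2/d^2$, the bilinear similarities with mean square at most one form a ball of radius $d$. With $\lambda=L\sqrt\kappa/d$, inequality (5) bounds the excess risk over this class by

$$CL\Big(\sqrt{\frac{d+t}n}+\frac dn\Big).$$

Optimizing $\lambda$ with (1) gives $CLd\sqrt{t/n}$. At fixed accuracy and confidence, the sufficient sample size thus falls from order $d^2$ to order $d$.

Schatten-$p$ regularizers with $1<p\le2$ are also covered by Theorem 1(a). The squared Schatten-$p$ norm is $2(p-1)$-strongly convex with respect to that norm [Ball *et al.*, 1994], and hence with respect to the smaller Hilbert–Schmidt norm.

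### 4.2 Regularized Ranking

**Corollary 5.** *In Example 2, (5) and (6) hold with $\kappa=\nu^2t/n+\nu/n+1/n^2$ for tensor product kernels, and with $\kappa=C(1+\nu t)/n$ for ranking by scores.*

*Proof.* For tensor product kernels, repeat the preceding proof with antisymmetric $\mathbf v$. For scores, $X_1\le X_*\le2$ and $X_0^2\le2\nu$. □

| | Similarity learning, tensor product ranking | Metric learning, ranking by scores |
|---|---|---|
| This paper | $\nu^2t/n+\nu/n+1/n^2$ | $(1+\nu t)/n$ |
| [Lei *et al.*, 2018] | $t/n$ | $t/n$ |

*Table 1: The order of $\kappa$ in (5) and (6).*

**Remark 3.** In the first column, if $\nu=O(1/n)$, the rate (6) is $n^{-2\alpha/(1+\alpha)}$ rather than $n^{-\alpha/(1+\alpha)}$. This is a gain in high dimension. For a fixed distribution and $n\to\infty$, the exponent is unchanged and the gain lies in the coefficient.

## 5 Proof of the Main Theorem

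We fix $2n$ examples and select a training sample from them by $n$ random signs. An exponential inequality on the cube of signs then bounds the error on the unselected examples by a trace and an operator norm. These two quantities produce the three scales in (3).

For vectors $u_1,\dots,u_n$ and $I\subseteq\{1,\dots,n\}$, we write $u_I=\sum_{i\in I}u_i$.

The first lemma is a vector version of the ballot theorem of Takács [1967]; see Chaumont and Liu [2016] for another multivariate version involving a determinant. Its proof uses the contact-set argument familiar from the Alexandrov–Bakelman–Pucci estimate.

**Lemma 6.** *Let $u_1,\dots,u_n$ be vectors in a Hilbert space whose Gram matrix $G$ satisfies $\|G\|_{\rm op}<1$. Let $E_1,\dots,E_n$ be independent exponential variables of mean one. Then*

$$\mathbb P\Big(\sum_{i\in I}E_i>\tfrac12\|u_I\|_2^2\ \text{ for all }I\ne\emptyset\Big)\ge\det(\mathrm{Id}-G).$$

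*Proof.* We may assume $u_i\in\mathbb R^n$. The matrix $M=\mathrm{Id}-\sum_iu_iu_i^\top$ is positive definite, and $\det M=\det(\mathrm{Id}-G)$. Let $N_i$ be independent two-sided Poisson counting processes of rate one, nondecreasing and with $N_i(0)=0$. Define

$$\Psi(v)=\sum_i\int_0^{\langle u_i,v\rangle}N_i(s)\,ds,\qquad S(v)=\sum_iN_i(\langle u_i,v\rangle)u_i.$$

Then $\Psi$ is convex and $S(v)$ is a subgradient at $v$. Let $\mathcal C$ be the set of $v$ such that

$$\Psi(v+\Delta)-\Psi(v)-\langle S(v),\Delta\rangle\le\tfrac12\|\Delta\|_2^2\quad\text{for all }\Delta.$$

Rational $\Delta$ suffice, so this condition is measurable. The left side depends only on $\Delta$ and the increments of $N_i$ from the points $\langle u_i,v\rangle$. By stationarity, $\mathbb P(v\in\mathcal C)=\mathbb P(0\in\mathcal C)$ for every $v$.

Put $T(v)=v-S(v)$. By the strong law of large numbers, almost surely, as $\|v\|_2\to\infty$,

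$$\tfrac12\|v\|_2^2-\Psi(v)=\tfrac12v^\top Mv+o(\|v\|_2^2),\qquad T(v)=Mv+o(\|v\|_2).$$

For each $y\in\mathbb R^n$, the function $\frac12\|v\|_2^2-\Psi(v)-\langle y,v\rangle$ therefore has a minimizer $v$. At this point, for all $\Delta$,

$$\langle S(v),\Delta\rangle\le\Psi(v+\Delta)-\Psi(v)\le\langle v-y,\Delta\rangle+\tfrac12\|\Delta\|_2^2.$$

This forces $S(v)=v-y$ and $v\in\mathcal C$. Hence $T(\mathcal C)=\mathbb R^n$.

Let $\mathbb B_R$ be the centered ball of radius $R$, and fix $\varepsilon\in(0,1)$. For large $R$, no point outside $\mathbb B_R$ is mapped by $T$ into $M\mathbb B_{(1-\varepsilon)R}$. Consequently,

$$M\mathbb B_{(1-\varepsilon)R}\subseteq T(\mathcal C\cap\mathbb B_R).$$

On $\mathbb B_R$, the map $S$ takes finitely many values. So $T$ is a piecewise translation there and does not increase volume. It follows that, almost surely,

$$\liminf_{R\to\infty}\frac{\operatorname{vol}(\mathcal C\cap\mathbb B_R)}{\operatorname{vol}(\mathbb B_R)}\ge\det M.$$

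By Fubini's theorem, this ratio has mean $\mathbb P(0\in\mathcal C)$. Fatou's lemma gives $\mathbb P(0\in\mathcal C)\ge\det M$.

Finally, realize $E_i$ as the first positive jump time of $N_i$. Then $\int_0^sN_i\ge\max(s-E_i,0)$ for every real $s$. If $0\in\mathcal C$, then

$$\tfrac12\|u_I\|_2^2\ge\Psi(u_I)\ge\sum_{i\in I}(\langle u_i,u_I\rangle-E_i)=\|u_I\|_2^2-\sum_{i\in I}E_i.$$

Thus $\sum_{i\in I}E_i\ge\frac12\|u_I\|_2^2$, and equality has probability zero for $I\ne\emptyset$. □

The next lemma builds on an idea of Nguyen-Cung and Nguyen [2026a], who interpret a product on the cube through the fixed points of a randomly thresholded map. They count fixed points using coordinatewise sensitivities. We use Lemma 6 instead, which separates the trace from the operator norm.

**Lemma 7.** *For each $\sigma\in\{\pm1\}^n$, let $c_1(\sigma),\dots,c_n(\sigma)$ be real numbers. Let $u_1(\sigma),\dots,u_n(\sigma)$ be Hilbert space vectors whose Gram matrix has operator norm at most $1/2$ and trace at most $K$. Suppose that for all $\sigma\ne\sigma'$, with $I=\{i:\sigma_i\ne\sigma_i'\}$,*

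$$\sum_{i\in I}\big(c_i(\sigma)+c_i(\sigma')\big)\le\tfrac12\|u_I(\sigma)\|_2^2+\tfrac12\|u_I(\sigma')\|_2^2.\tag{7}$$

*Then $\mathbb E_\sigma\exp\big(\sum_i(c_i(\sigma)-c_i(\sigma)^2)\big)\le e^{2K}$ for uniform $\sigma$.*

*Proof.* Let $\zeta_i$ be independent with density $\frac12e^{-|s|}$, and put $m_i(\sigma)=\sigma_i\zeta_i+c_i(\sigma)$. Let $\mathcal A_\sigma$ be the event that $\sum_{i\in I}m_i(\sigma)>\frac12\|u_I(\sigma)\|_2^2$ for all nonempty $I$. If $\sigma_i\ne\sigma'_i$, then $m_i(\sigma)+m_i(\sigma')=c_i(\sigma)+c_i(\sigma')$. So (7) makes the events $\mathcal A_\sigma$ pairwise disjoint.

For all real $s$ and all $a\ge0$, we have $\mathbb P(\zeta_i>s+a)\ge e^{-a}\mathbb P(\zeta_i>s)$. Conditionally on all being positive, the variables $m_i(\sigma)$ are therefore independent, and each stochastically dominates an exponential variable of mean one. The event $\mathcal A_\sigma$ is increasing in them. Lemma 6 and the inequality $1-s\ge e^{-2s}$ on $[0,1/2]$ give

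$$\mathbb P(\mathcal A_\sigma)\ge e^{-2K}\prod_i\mathbb P(m_i(\sigma)>0).$$

The quantity $2\mathbb P(\zeta_i+c>0)$ equals $e^c$ for $c\le0$ and $2-e^{-c}$ for $c>0$. In both cases it is at least $e^{c-c^2}$. Indeed, $\log(2-e^{-c})$ has value $0$ and slope $1$ at zero, and its second derivative is at least $-2$ for $c\ge0$. The claim now follows from $\sum_\sigma\mathbb P(\mathcal A_\sigma)\le1$. □

We next introduce the empirical quantities that will control the Gram matrices. Put

$$\omega_{\mathbf v}(z,\tilde z)=\min\{|\langle\mathbf v,\phi(x,\tilde x)\rangle|,\ |\langle\mathbf v,\phi(\tilde x,x)\rangle|\}.$$

Let $z_i^s$, for $i\le n$ and $s\in\{\pm1\}$, be $2n$ independent examples. Define the symmetric nonnegative matrix $Q^{\mathbf v}$, with zero diagonal, and its row sums by

$$Q^{\mathbf v}_{ij}=\frac1{n-1}\sum_{s,s'}\omega_{\mathbf v}(z_i^s,z_j^{s'})\quad(i\ne j),\qquad r_i(\mathbf v)=\sum_jQ_{ij}^{\mathbf v}.$$

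Set $A=\max_i\sup_{\|\mathbf v\|\le1}r_i(\mathbf v)$ and $B_0=\sup_{\|\mathbf v\|\le1}\|Q^{\mathbf v}\|_{\rm op}$. The largest row sum bounds the operator norm, so $B_0\le A$.

**Lemma 8.** *Let $t\ge1$. With probability at least $1-e^{-t}$,*

$$A\le C(X_1+X_*\gamma_n+X_*t/n).\tag{8}$$

*If $\|\cdot\|=\|\cdot\|_2$ and $p=t+2+\log n$, then with probability at least $1-e^{-t}$,*

$$B_0^2\le C(X_0^2+X_1^2p/n+X_*^2p^2/n^2).\tag{9}$$

*Proof.* Let $m=2(n-1)\ge n$ and

$$Y_{i,s}=\sup_{\|\mathbf v\|\le1}\frac1m\sum_{j\ne i}\sum_{s'}|\langle\mathbf v,\phi(x_i^s,x_j^{s'})\rangle|.$$

Then $A\le4\max_{i,s}Y_{i,s}$. Condition on $x_i^s$. Symmetrization and contraction give $\mathbb EY_{i,s}\le X_1+2X_*\gamma_m$. Averaging over subsets of size $n$ shows that $\gamma_m\le\gamma_n$.

A supremum $Z$ of sums of independent $[0,1]$-valued terms is self-bounding, and so $\mathbb Ee^Z\le e^{(e-1)\mathbb EZ}$ [Boucheron *et al.*, 2013, Theorem 6.12]. Apply this to $Z=mY_{i,s}/X_*$, and use Markov's inequality and a union bound. With probability at least $1-e^{-t}$,

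$$A\le8X_1+16X_*\gamma_n+4X_*(t+\log2n)/n.$$

Taking all $\mathbf u_i$ equal in the definition of $\gamma_n$ gives $\gamma_n\ge(3n)^{-1/2}$. This absorbs the logarithm and proves (8).

For (9), let $P(x,\tilde x)=\phi(x,\tilde x)\otimes\phi(x,\tilde x)$. Let $\hat\Sigma$ be its average over the $2n(2n-1)$ ordered pairs of examples. Bounding the operator norm of $Q^{\mathbf v}$ by its Frobenius norm gives

$$B_0^2\le\frac{8n(2n-1)}{(n-1)^2}\|\hat\Sigma\|_{\rm op}\le48\|\hat\Sigma\|_{\rm op}.$$

Orthogonal projections of $\phi$ do not increase $X_0,X_1,X_*$. By monotone approximation, we may therefore assume that $\mathcal W$ is finite-dimensional.

Write $[M]_p=(\mathbb E\operatorname{tr}|M|^p)^{1/p}$. For i.i.d. positive semi-definite matrices $P_i$ and $p\ge3$, the matrix Rosenthal inequality [Mackey *et al.*, 2014, Corollary 7.4] implies

$$\Big[\frac1n\sum_iP_i\Big]_p\le2[\mathbb EP_1]_p+Cp\,n^{1/p-1}[P_1]_p.\tag{10}$$

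Here $n^{1/p}\le e$. The matrix $\hat\Sigma$ is the average of $n^{-2}\sum_{i,j}P(x_i,\tilde x_j)$ over all splits of the $2n$ inputs into two groups $(x_i)$ and $(\tilde x_j)$ of size $n$. Apply (10) to one group conditionally on the other, and then to the other group. With Minkowski's inequality, this yields

$$[\hat\Sigma]_p\le C\Big([\mathbb EP]_p+\frac pn\big([\mathbb E_xP]_p+[\mathbb E_{\tilde x}P]_p\big)+\frac{p^2}{n^2}X_*^2\Big).$$

Each matrix $M$ on the right has trace at most $X_*^2$. With $\mu=\|M\|_{\rm op}+X_*^2/n^2$, we obtain

$$\operatorname{tr}M^p\le\mu^{p-1}X_*^2\le n^2\mu^p\le(e^2\mu)^p.$$

The three operator norms are at most $X_0^2$, $X_1^2$ and $X_1^2$. Hence $[\hat\Sigma]_p$ is at most the right side of (9). By Markov's inequality, $\|\hat\Sigma\|_{\rm op}\le e[\hat\Sigma]_p$ with probability at least $1-e^{-p}$. □

*Proof of Theorem 1.* We proceed in four steps.

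**Step 1.** We set up the cube. For $s>0$, the function $\mathbf w\mapsto s^{-2}F_\lambda(s\mathbf w)$ is $\beta$-strongly convex on $\Omega$. Since $\mathcal E$ is Lipschitz, this function tends to $\lambda|||\mathbf w|||^2$ as $s\to\infty$. So the regularizer is $\beta$-strongly convex, and so is every $F_{\mathbf z,\lambda}$. A $\beta$-strongly convex function $F$ with minimizer $\mathbf w_0$ on $\Omega$ satisfies

$$F(\mathbf w)-F(\mathbf w_0)\ge\tfrac\beta2\|\mathbf w-\mathbf w_0\|^2,\qquad\mathbf w\in\Omega.\tag{11}$$

Fix the $2n$ examples. For $\sigma\in\{\pm1\}^n$, let $\hat{\mathbb E}_\sigma$, $F_\sigma$ and $\mathbf w_\sigma$ be the empirical average, objective and minimizer for the sample $(z_i^{\sigma_i})_i$. The held-out excess error is

$$\mathcal R'(\sigma)=F_{-\sigma}(\mathbf w_\sigma)-F_{-\sigma}(\mathbf w_\lambda).$$

Put $B=B_0$ in case (a) and $B=A$ in case (b). In both cases $B_0\le B\le A$, and therefore

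$$r_i(\mathbf v)\le A\|\mathbf v\|,\qquad\sum_ir_i(\mathbf v)^2\le nB^2\|\mathbf v\|^2,\qquad\sum_{i,j\in I}Q^{\mathbf v}_{ij}\le|I|B\|\mathbf v\|.\tag{12}$$

Symmetry and the Lipschitz condition give $|f_{\mathbf w+\mathbf v}-f_{\mathbf w}|\le L\omega_{\mathbf v}$. Let $g_\sigma(z,\tilde z)$ be a subgradient of $\mathbf w\mapsto f_{\mathbf w}(z,\tilde z)$ at $\mathbf w_\sigma$. Then also $|\langle g_\sigma,\mathbf v\rangle|\le L\omega_{\mathbf v}$.

We will prove that

$$\mathbb P_\sigma\Big(\mathcal R'(\sigma)>\frac{36L^2}{n\beta}(A^2+tB^2)\Big)\le e^{-t}.\tag{13}$$

If $B=0$, then $F_{-\sigma}-F_\sigma$ is constant, so $\mathcal R'\le0$ and (13) holds. Otherwise, let $\theta=\beta/(36L^2B^2)$ and $H_\sigma=f_{\mathbf w_\sigma}-f_{\mathbf w_\lambda}$, and define

$$c_i(\sigma)=\frac\theta{n-1}\sum_{j\ne i}\sum_s\big[H_\sigma(z_i^{-\sigma_i},z_j^s)-H_\sigma(z_i^{\sigma_i},z_j^s)\big].$$

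When we sum over $i$, the pairs with one selected and one unselected example cancel by symmetry. Using (11),

$$\sum_ic_i(\sigma)=\theta n\big(\hat{\mathbb E}_{-\sigma}H_\sigma-\hat{\mathbb E}_\sigma H_\sigma\big)\ge\theta n\Big(\mathcal R'(\sigma)+\frac\beta2\|\mathbf w_\sigma-\mathbf w_\lambda\|^2\Big).$$

Moreover, $|c_i(\sigma)|\le\theta Lr_i(\mathbf w_\sigma-\mathbf w_\lambda)$. By (12), $\sum_ic_i(\sigma)^2\le\theta n\frac\beta{36}\|\mathbf w_\sigma-\mathbf w_\lambda\|^2$. Hence

$$\sum_i\big(c_i(\sigma)-c_i(\sigma)^2\big)\ge\theta n\,\mathcal R'(\sigma).\tag{14}$$

**Step 2.** We bound the left side of (7). Define

$$a_i(\sigma)=\frac1{n-1}\sum_{j\ne i}\sum_sg_\sigma(z_i^{-\sigma_i},z_j^s),\qquad b_i(\sigma)=\frac1{n-1}\sum_{j\ne i}g_\sigma(z_i^{-\sigma_i},z_j^{\sigma_j}).$$

These vectors satisfy

$$|\langle a_i(\sigma),\mathbf v\rangle|\le Lr_i(\mathbf v),\qquad|\langle b_i(\sigma),\mathbf v\rangle|\le Lr_i(\mathbf v).\tag{15}$$

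Let $\sigma$ and $\sigma'$ differ exactly on $I$. Put $\Delta=\mathbf w_\sigma-\mathbf w_{\sigma'}$ and $H=f_{\mathbf w_\sigma}-f_{\mathbf w_{\sigma'}}$. Convexity gives $\langle g_{\sigma'},\Delta\rangle\le H\le\langle g_\sigma,\Delta\rangle$ pointwise. Consequently,

$$\begin{aligned}\sum_{i\in I}\big(c_i(\sigma)+c_i(\sigma')\big)&=\frac\theta{n-1}\sum_{i\in I}\sum_{j\ne i}\sum_s\big[H(z_i^{\sigma_i'},z_j^s)-H(z_i^{\sigma_i},z_j^s)\big]\\&\le\theta\langle a_I(\sigma)-a_I(\sigma'),\Delta\rangle.\end{aligned}\tag{16}$$

Adding (11) for $F_\sigma$ and $F_{\sigma'}$ gives $\beta\|\Delta\|^2\le\hat{\mathbb E}_{\sigma'}H-\hat{\mathbb E}_\sigma H$. We also have the identity

$$\begin{aligned}n(n-1)\big(\hat{\mathbb E}_{\sigma'}H-\hat{\mathbb E}_\sigma H\big)={}&2\sum_{i\in I}\sum_{j\ne i}\big[H(z_i^{\sigma_i'},z_j^{\sigma_j})-H(z_i^{\sigma_i},z_j^{\sigma_j'})\big]\\&+\sum_{i,j\in I,\,i\ne j}\big[H(z_i^{\sigma_i'},z_j^{\sigma_j'})-H(z_i^{\sigma_i},z_j^{\sigma_j})\big],\end{aligned}$$

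because the terms of the first sum with $j\in I$ cancel by symmetry. Bound the first sum by convexity and the second by (12). This gives

$$n\beta\|\Delta\|^2\le2\langle b_I(\sigma)-b_I(\sigma'),\Delta\rangle+LB|I|\,\|\Delta\|,$$

and so

$$n\beta\|\Delta\|\le2\|b_I(\sigma)\|_*+2\|b_I(\sigma')\|_*+LB|I|.$$

Let $\Gamma_I(\sigma)=\|a_I(\sigma)\|_*^2+\|b_I(\sigma)\|_*^2+L^2B^2|I|^2$. Substituting the last bound into (16) and using $2xy\le x^2+y^2$, we obtain

$$\sum_{i\in I}\big(c_i(\sigma)+c_i(\sigma')\big)\le\frac{3\theta}{n\beta}\big(\Gamma_I(\sigma)+\Gamma_I(\sigma')\big)=\frac{\Gamma_I(\sigma)+\Gamma_I(\sigma')}{12nL^2B^2}.\tag{17}$$

**Step 3.** We apply Lemma 7. In case (a), take

$$u_i(\sigma)=\frac{(a_i(\sigma),\,b_i(\sigma),\,LB)}{\sqrt{6n}\,LB}\in\mathcal W\oplus\mathcal W\oplus\mathbb R.$$

Then (17) is exactly (7). By (12) and (15), each of the three families $(a_i)$, $(b_i)$ and $(LB)_{i\le n}$ has a Gram matrix with operator norm at most $nL^2B^2$ and trace at most $nL^2A^2$. So the Gram matrix of $(u_i)$ has operator norm at most $1/2$ and trace at most $A^2/(2B^2)$.

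In case (b), we have $B=A$ and $\Gamma_I\le3L^2A^2|I|^2$. Then (17) implies (7) for the scalars $u_i=(2n)^{-1/2}$. Their Gram matrix has operator norm and trace equal to $1/2=A^2/(2B^2)$.

In both cases, Lemma 7 and (14) give $\mathbb E_\sigma e^{\theta n\mathcal R'(\sigma)}\le e^{A^2/B^2}$. Markov's inequality proves (13).

**Step 4.** We return to the population error. Let the $2n$ examples be random again, independent of $\sigma$. Then $\mathbf z=(z_i^{\sigma_i})_i$ and $(z_i^{-\sigma_i})_i$ are two independent samples from $\rho$.

For $p=t+2+\log n$, we have $tp\le C(t^2+n)$ and $tp^2\le C(t^3+n)$. In case (a), inequalities (8) and (9) therefore imply

$$A^2+tB^2\le C\Big[X_0^2t+X_1^2\Big(1+\frac{t^2}n\Big)+\frac{X_*^2}n\Big(1+\frac{t^3}n\Big)\Big].$$

In case (b), $A^2+tB^2\le2tA^2$, and we use (8). Together with (13), this gives $\mathbb P(\mathcal R'>\Lambda)\le3e^{-t}$, where $\Lambda$ is the right side of (3) or (4), respectively. By enlarging $C$, we may assume $\Lambda\ge16L^2X_0^2/(n\beta)$.

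Given $\mathbf z$, the variable $\mathcal R'$ is a U-statistic plus a constant, and its mean is $\mathcal R$. The variance of a U-statistic of order two is at most $2/n$ times that of its kernel [Hoeffding, 1948]. By (11),

$$\operatorname{Var}(\mathcal R'\mid\mathbf z)\le\frac2nL^2X_0^2\|\mathbf w_{\mathbf z,\lambda}-\mathbf w_\lambda\|^2\le\frac{4L^2X_0^2}{n\beta}\mathcal R.$$

On the event $\mathcal R>2\Lambda$, Chebyshev's inequality gives $\mathbb P(\mathcal R'\ge\mathcal R/2\mid\mathbf z)\ge1/2$. Hence

$$\mathbb P(\mathcal R>2\Lambda)\le2\,\mathbb P(\mathcal R'>\Lambda)\le6e^{-t}.\qquad\square$$

## 6 Proofs of the Lower Bounds

In this section, $\Omega=\mathcal W$, both norms are Euclidean, and $\lambda=\beta/2$. Indexed symbols $\mathbf e$ denote orthonormal vectors.

*Proof of Theorem 2.* Take $\ell(a,b)=L\max(L\xi_*^2/\beta-ab,0)$ and $|\tau|\le1$. On the ball of radius $L\xi_*/\beta$ the loss is affine in $\mathbf w$, and elsewhere it dominates that affine function. With $U=\hat{\mathbb E}_{\mathbf z}[\tau\phi]$, it follows that

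$$\mathbf w_{\mathbf z,\lambda}=\frac L\beta U,\qquad\mathbf w_\lambda=\frac L\beta\mathbb EU,\qquad\mathcal R=\frac{L^2}{2\beta}\|U-\mathbb EU\|_2^2.$$

For each of the three terms in the theorem, we give an admissible problem in which $\|U-\mathbb EU\|_2^2$ is at least $1/48$ of that term with probability at least $e^{-t}$. Choosing the largest term then proves the claim.

*First term.* Let $\mathcal W=\mathbb R$, $\phi=\xi_0$ and $\tau=(y+\tilde y)/2$, where $y$ is a uniform sign. Then $U=\xi_0\sum_iy_i/n$. Split the indices into $k=\lfloor t/3\rfloor\ge t/6$ blocks, each of size at least $n/(2k)$. By the Paley–Zygmund inequality and symmetry, a block of size $m$ has sum at least $\sqrt m/2$ with probability at least $3/32>e^{-3}$. All blocks do so with probability at least $e^{-t}$. In that case, $U^2\ge\xi_0^2k/(8n)\ge\xi_0^2t/(48n)$.

*Second term.* Let $\tau=1$, let $x$ be uniform on $\{1,\dots,D\}$, and let $\phi=\xi_1(\mathbf e_x+\mathbf e_{\tilde x})/2$. Then $X_1\le X_*\le\xi_1$ and $\|\mathbb EU\|_2\le X_0\le\xi_1/\sqrt D$. The vector $U/\xi_1$ is a probability vector with at most $n$ nonzero entries, so $\|U\|_2\ge\xi_1/\sqrt n$ surely. Take $D$ large.

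*Third term.* With the same $\tau$ and $x$, let $\phi=\xi_*\mathbf e_{\{x,\tilde x\}}$. Then $X_*=\xi_*$ and $\|\mathbb EU\|_2\le X_0\le X_1\le\xi_*/\sqrt D$. The probability vector $U/\xi_*$ has at most $n^2$ nonzero entries, so $\|U\|_2\ge\xi_*/n$ surely. Again take $D$ large. □

The last construction uses the local decoding of Reed–Muller codes. Locally decodable codes were used as obstructions to Banach space inequalities by Briët *et al.* [2012].

*Proof of Theorem 3.* Fix an integer $m>2/\varepsilon$. Let $q$ be the least power of two exceeding $2mn^{1/m}$, so that $4\le q\le4mn^{1/m}$. Let $x$ be uniform on $\mathbb F_q^m$, and put $J=\mathbb F_q\setminus\{0,1\}$ and $k=q-2$. Order $\mathbb F_q^m$ arbitrarily. For $x\preceq\tilde x$, set

$$\phi(x,\tilde x)=\phi(\tilde x,x)=k^{-1/2}\sum_{c\in J}\mathbf e_{(c,\;cx+(1-c)\tilde x)}\in\mathbb R^{J\times\mathbb F_q^m}.$$

Then $X_*=1$. For fixed $x$ and $c\in J$, both $cx+(1-c)\tilde x$ and $c\tilde x+(1-c)x$ are uniform. The Cauchy–Schwarz inequality thus gives $X_1^2\le2q^{-m}\le2/n$.

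Take $\ell(a,b)=|b|$ and $\beta=1$. Then $\mathbf w_\lambda=0$, and every unit vector has sub-optimality at most $3/2$. It remains to find a unit vector with $\mathcal E(\mathbf w)-\hat{\mathbb E}_{\mathbf z}f_{\mathbf w}\ge n^{-1/2-\varepsilon}$.

Fix a sample. The polynomials in $m$ variables of degree at most $q/2$ form a space of dimension $\binom{m+q/2}m\ge(q/(2m))^m>n$. So some nonconstant polynomial $P$ of this kind vanishes at all sample inputs. By the Schwartz–Zippel lemma, $\mathbb P(P(x)=P(\tilde x))\le1/2$.

Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. The probability just bounded equals the average of $(\mathbb E\chi(aP(x)))^2$ over $a\in\mathbb F_q$. Choose $a$ such that $s(x)=\chi(aP(x))$ satisfies $(\mathbb Es(x))^2\le1/2$. Note that $s=1$ on the sample. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$, and hence

$$\prod_{c\in J}s(cx+(1-c)\tilde x)=s(x)s(\tilde x).\tag{18}$$

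For independent uniform signs $\epsilon_1,\dots,\epsilon_k$, let $\mu=\mathbb E|\sum_i\epsilon_i|$ and $\eta=\mathbb E[\,|\sum_i\epsilon_i|\prod_i\epsilon_i]$. The mean of $|\sum_i\epsilon_i|$ given $\prod_i\epsilon_i=\pm1$ is $\mu\pm\eta$. Since $k$ is even, averaging first over $\epsilon_1,\epsilon_2$ shows that

$$|\eta|=\mathbb P(\epsilon_3+\dots+\epsilon_k=0)\ge1/q.$$

Draw $(\pi_c)_{c\in J}$ uniformly among the sign vectors with product $-\operatorname{sign}\eta$. Define the unit vector $\mathbf w$ by $\mathbf w_{(c,u)}=(kq^m)^{-1/2}\pi_cs(u)$. By (18),

$$\mathbb E_\pi|\langle\mathbf w,\phi(x,\tilde x)\rangle|=k^{-1}q^{-m/2}\big(\mu-|\eta|s(x)s(\tilde x)\big).$$

Therefore,

$$\mathbb E_\pi\big[\mathcal E(\mathbf w)-\hat{\mathbb E}_{\mathbf z}f_{\mathbf w}\big]=\frac{|\eta|\big(1-(\mathbb Es(x))^2\big)}{kq^{m/2}}\ge\tfrac12(4m)^{-2-m/2}\,n^{-1/2-2/m}.$$

For large $n$, this exceeds $n^{-1/2-\varepsilon}$. Some choice of $\pi$ then gives the required vector. □

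## 7 Conclusions

We have shown that regularized pairwise learning with a Lipschitz convex loss enjoys a separation of scales like that of a U-statistic, although its uniform deviations do not. For Hilbert norms and $3\le t\le n^{1/3}$, the bound is optimal for this estimator up to a universal constant. We have not determined the exact tail beyond this range or the optimal confidence dependence for general norms. Losses depending on three or more examples are another open direction.

## References

[Agarwal and Niyogi, 2009] S. Agarwal and P. Niyogi. Generalization bounds for ranking algorithms via algorithmic stability. *JMLR*, 10:441–474, 2009.

[Ball *et al.*, 1994] K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115:463–482, 1994.

[Boucheron *et al.*, 2013] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

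[Briët *et al.*, 2012] J. Briët, A. Naor, and O. Regev. Locally decodable codes and the failure of cotype for projective tensor products. *Electronic Research Announcements in Mathematical Sciences*, 19:120–130, 2012.

[Cao *et al.*, 2016] Q. Cao, Z.-C. Guo, and Y. Ying. Generalization bounds for metric and similarity learning. *Machine Learning*, 102:115–132, 2016.

[Chaumont and Liu, 2016] L. Chaumont and R. Liu. Coding multitype forests: application to the law of the total population of branching forests. *Transactions of the AMS*, 368:2723–2747, 2016.

[Clémençon *et al.*, 2008] S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36:844–874, 2008.

[Giné *et al.*, 2000] E. Giné, R. Latała, and J. Zinn. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, pages 13–38, 2000.

[Hoeffding, 1948] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

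[Jin *et al.*, 2009] R. Jin, S. Wang, and Y. Zhou. Regularized distance metric learning: theory and algorithm. In *NIPS*, 2009.

[Klochkov and Zhivotovskiy, 2021] Y. Klochkov and N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. In *NeurIPS*, 2021.

[Lei *et al.*, 2018] Y. Lei, S.-B. Lin, and K. Tang. Generalization bounds for regularized pairwise learning. In *IJCAI*, 2018.

[Lei *et al.*, 2020] Y. Lei, A. Ledent, and M. Kloft. Sharper generalization bounds for pairwise learning. In *NeurIPS*, 2020.

[Li and Liu, 2021] S. Li and Y. Liu. Learning rates for nonconvex pairwise learning. arXiv:2111.05232, 2021.

[Mackey *et al.*, 2014] L. Mackey, M. Jordan, R. Chen, B. Farrell, and J. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability*, 42:906–945, 2014.

[Minsker and Wei, 2019] S. Minsker and X. Wei. Moment inequalities for matrix-valued U-statistics of order 2. *Electronic Journal of Probability*, 24, 2019.

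[Nguyen-Cung and Nguyen, 2026a] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

[Nguyen-Cung and Nguyen, 2026b] T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026.

[Rejchel, 2012] W. Rejchel. On ranking and generalization bounds. *JMLR*, 13:1373–1392, 2012.

[Sridharan *et al.*, 2009] K. Sridharan, S. Shalev-Shwartz, and N. Srebro. Fast rates for regularized objectives. In *NIPS*, 2009.

[Takács, 1967] L. Takács. *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.

[Zhou *et al.*, 2023] J. Zhou, S. Huang, H. Feng, P. Wang, and D.-X. Zhou. Fine-grained analysis of non-parametric estimation for pairwise learning. arXiv:2305.19640, 2023.
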